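# Price-Adaptive Predictive Control for Bounded Average Constraint Violations: Near-Optimal Regret under Strict Robust Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies known stabilizable linear systems with bounded disturbances of unknown distribution, whose state may violate its constraint for a fraction $\alpha\in(0,1)$ of the time. The disturbance-adaptive model predictive control of Shi and Jones enforces this limit for every disturbance sequence, but has no cost guarantee. Assuming that their invariance condition holds with a positive margin, we construct a controller that enforces the same limit and has expected regret $O(\sqrt{T/\alpha}\,\log^{3/2}T)$ for any i.i.d. disturbance in the known disturbance set and any Lipschitz stage cost. The benchmark is the best causal controller that knows the distribution, robustly stays in a prescribed bounded operating region, and meets the limit only in expectation at time $T$. For $\alpha\le 1/6$ and $T\ge1/\alpha$, the rate is worst-case optimal in both $T$ and $\alpha$ up to the logarithmic factor. Without the margin, linear regret can be unavoidable. The controller uses tables whose size is exponential in the system dimension.

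## 1. Introduction

Model predictive control (MPC) of an uncertain system has to trade cost against constraint satisfaction. Robust MPC excludes all violations (Mayne et al., 2005), whereas stochastic MPC limits their probability (Mesbah, 2016). In applications such as building climate control, the specification instead limits the fraction of time spent outside the constraints.

Korda et al. (2012, 2014) enforce such time-averaged bounds through layers of invariant sets. Oldewurtel et al. (2013) and Ghosh et al. (2024) adapt the constraints to the observed violation rate, and Fleming and Cannon (2017) bound the violations in every window of a given length. The closest result to ours is Theorem 1 of Shi and Jones (2025). Their disturbance-adaptive MPC (DAD-MPC) is recursively feasible and bounds the average violation for every disturbance sequence, without knowing the distribution. Shi et al. (2026) replace its invariant set by a backup controller. To our knowledge, none of these works bounds the excess cost over the best controller with the same violation limit.

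Cost guarantees exist in neighboring settings. Stamouli et al. (2022) list the regret of stochastic MPC under an unknown noise distribution as an open problem. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ regret under chance constraints. They allow unknown dynamics, which we do not, but assume Gaussian noise and quadratic cost, and compare only with linear feedback. For finite Markov decision processes (MDPs), worst-case guarantees have been combined with optimization in expectation (Bruyère et al., 2014; Brázdil et al., 2016; McMahan and Zhu, 2024), and regret under average constraints has been bounded (Chen et al., 2022; Yu et al., 2026). Such bounds do not transfer directly by gridding: the number of states grows polynomially with $T$, and the violation indicator is discontinuous.

We propose price-adaptive MPC (PA-MPC), in which the unused violation budget sets the price of a violation. Our contributions, for a known system that satisfies the invariance condition of DAD-MPC with a positive margin, are as follows.

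- PA-MPC retains recursive feasibility and both violation bounds of DAD-MPC. It also bounds the violations in every time window.
- Under i.i.d. disturbances, its regret is $\tilde O(\sqrt{T/\alpha})$ against all causal controllers that robustly stay in the operating region and meet the limit in expectation. The distribution may be atomic or singular, and the cost may be nonconvex. For other disturbance processes, the bound has one explicit additional term.
- A scalar example shows that both terms are optimal up to logarithmic factors. A second example shows that the margin cannot be dropped.

PA-MPC is a one-step predictive controller with a tabulated terminal cost. It establishes what is achievable, and is not meant to replace the convex programs of DAD-MPC in high dimensions.

Several ingredients are borrowed. The budget and the retreat through layers follow Korda et al. (2012) and Shi and Jones (2025). The input law combines tubes (Mayne et al., 2005), interpolation (Nguyen et al., 2013) and approximate simulation (Girard and Pappas, 2009). Hutchinson et al. (2026) also mix with a strictly safe policy. The learning step adapts the truncated, recursively sampled value iteration of Jin et al. (2024), and Lee et al. (2025) use recursive sampling for average rewards. Exponential queue feedback and feedback around a learned multiplier appear in Neely (2006) and Huang et al. (2014), respectively.

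**Notation.** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbb B$ is its unit ball. $\mathbb N_i^j=\{i,\dots,j\}$. The projection onto an interval $I$ is $\operatorname{clip}_I$. Constants in $O(\cdot)$ depend only on the system, its constraint sets, the margin and the Lipschitz constant of the cost. They never depend on $\alpha$, the horizon or the disturbance distribution.

## 2. Problem Statement

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{n_x},\quad u_t\in\mathbb R^{n_u}. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is known and stabilizable, the state is measured, and every $w_t$ lies in a known polytope $\mathbb W$.

Past disturbances can therefore be recovered from (1). There are two hard constraints, $u_t\in\mathcal U$ and $x_t\in\mathcal H$, where $\mathcal U$ and $\mathcal H$ are polytopes. The *operating region* $\mathcal H$ may be chosen arbitrarily large. A causal, possibly randomized controller is *admissible* if it meets both hard constraints for every disturbance sequence in $\mathbb W$ and every value of its random seed.

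The constraint that may be violated is a polyhedron $\mathcal X$. Let $v_t=1$ if $x_t\notin\mathcal X$, and $v_t=0$ otherwise. For $\alpha\in(0,1)$, the asymptotic and robust violation bounds are
$$\limsup_{t\to\infty}\frac1t\sum_{i=1}^t v_i\le\alpha, \tag{2}$$
$$\sum_{i=1}^t v_i\le\alpha t\quad\text{for all }t\ge1. \tag{3}$$
Both are required for every disturbance sequence. The benchmark only has to satisfy
$$\mathbb E\sum_{t=1}^T v_t\le\alpha T. \tag{4}$$
Condition (4) follows from (3), and also from the chance constraints $\Pr(v_t=1)\le\alpha$.

**Assumption 2.** A margin $\rho>0$, a nonempty compact convex set $\mathcal S_1\subseteq\mathcal H$ and a Borel feedback $\mu$ are known such that, for all $z\in\mathcal S_1$ and $w\in\mathbb W$, the successor $z^+=Az+B\mu(z)+w$ satisfies
$$\mu(z)+\rho\mathbb B\subseteq\mathcal U,\qquad z^+\in\mathcal S_1,\qquad z^++\rho\mathbb B\subseteq\mathcal X\cap\mathcal H.$$

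Initial states are taken from $\mathcal S_1$ or its pre-sets
$$\mathcal S_{k+1}=\{x\in\mathcal H\mid Ax+Bu+\mathbb W\subseteq\mathcal S_k\text{ for some }u\in\mathcal U\}.$$

**Remark 1.** With $\rho=0$, this is the invariance condition of Shi and Jones (2025). A positive margin exists if their condition holds for $\mathbb W+\epsilon\mathbb B$, for some $\epsilon>0$, and $\mathcal U$ has an interior point: move each input slightly toward that point. Their numerical example has margin $\rho=0.1$ for any $\mathcal H\supseteq\mathcal X$. To see this, put $\zeta=0.3x(1)+x(2)-6$, $\mu(x)=-\zeta-x(1)$ and $\mathcal S_1=\{|x(1)|\le6.9,\ |\zeta|\le3.9\}$. Then $|\mu|\le10.8$, $|\zeta^+|\le3.9$, $|x^+(1)|\le6.9$ and $|x^+(2)-6|\le4.17$.

The stage cost $\ell:\mathbb R^{n_x}\times\mathcal U\to[0,1]$ is known and Lipschitz. Any Lipschitz cost on $\mathcal H\times\mathcal U$, such as a quadratic one, takes this form after normalization and extension. Let $J_T=\sum_{t=0}^{T-1}\ell(x_t,u_t)$. For a probability law $P$ on $\mathbb W$, the benchmark is
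$$J_T^*(P)=\inf\{\mathbb E J_T\mid\text{the controller is admissible and satisfies (4)}\},$$
where the disturbances are i.i.d. with law $P$. The competing controllers may depend on $P$ and $T$, and may be nonlinear with unlimited memory.

The actual disturbance need not be i.i.d. We measure its deviation from $P$ by
$$d_t=\sup_E\big|\Pr(w_t\in E\mid w_0,\dots,w_{t-1})-P(E)\big|,\qquad \Delta_T=\mathbb E\sum_{t=0}^{T-1}d_t .$$
In particular, $\Delta_T=0$ for i.i.d. disturbances with law $P$.

**Remark 2.** Suppose that $\mathcal X$ is bounded and $A$ has no eigenvalue of modulus one. Then a sufficiently large $\mathcal H$ excludes no controller that guarantees (2) from $x_0$. Indeed, the stable component of the state is bounded because $\mathcal U$ and $\mathbb W$ are. If the unstable component ever exceeds a fixed threshold, it diverges under all inputs, which contradicts (2).

## 3. Price-Adaptive Model Predictive Control

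Section 3.1 constructs the controller, and Section 3.2 proves its guarantees. The real state is kept close to a convex combination of two simulated states. One follows the safe feedback $\mu$, and the other follows a finite model on a grid of width $1/N$.

A weight of order $1/N$ on the safe state absorbs all rounding errors, so that rounding creates no violations, whatever the distribution. This weight can be raised to one in $O(\log N)$ steps. The controller uses this both to stop violating and to restart the model anywhere.

### 3.1 PA-MPC framework

Choose $K$ such that $A+BK$ is Schur stable, and a norm $|\cdot|_K$ with $|(A+BK)e|_K\le q|e|_K$ for some $q\in(0,1)$. Scale it so that
$$|e|_K\le1\ \Longrightarrow\ \|e\|\le\rho/2\ \text{ and }\ \|Ke\|\le\rho. \tag{5}$$
Choose $c_K$ with $|\cdot|_K\le c_K\|\cdot\|$, and set
$$c_0=1+\|A\|+\|B\|,\qquad R=1+\operatorname{diam}\mathcal H,\qquad \Lambda=1/\alpha,$$
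$$\gamma=\frac{1-q}{2(1+c_KR)},\qquad c_1=\max\Big\{\frac{2c_K(c_0+1)}{1-q},\frac2\rho\Big\},\qquad\theta_j=(1+\gamma)^{-j}.$$

Time is divided into epochs. The following objects belong to an epoch of length $N=2^m$ that starts at time $t_0$. Let $D$ be the largest integer with $\theta_D\ge c_1/N$. The construction is used only when $D\ge1$, and then $D=O(\log 2N)$.

**Finite model.** Let $[\cdot]$ round to the nearest point of the grid $N^{-1}\mathbb Z^{n_x}$, with a fixed rule for ties. Let $\mathcal U_N\subseteq\mathcal U$ be a $1/N$-net with $O(N^{n_u})$ points. Among the sets of grid points within $1/N$ of $\mathcal H$, let $\mathcal G$ be the largest in which every point $s$ has a *move*. A move is an input $a\in\mathcal U_N$ together with a grid point $y$ such that
$$\|y-As-Ba\|\le c_0/N,\qquad y+[w]\in\mathcal G\quad\text{for all }w\in\mathbb W. \tag{6}$$
The set $\mathcal G$ is found by repeatedly deleting points without a move. The proof of Lemma 4 shows that it is nonempty.

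A model state $\sigma$ is either the *home state* $o$, which has level $0$, or a pair $(s,j)\in\mathcal G\times\mathbb N_1^D$, which has level $j$. The actions $\xi$ and successors $f(\sigma,\xi,w)$ are as follows.

- At $o$, the model stays at $o$ or jumps to any chosen $(s,1)$.
- At $(s,j)$, an action consists of a move $(a,y)$ and a level $j'\in\mathbb N_0^D$ with $|j'-j|\le1$. The successor is $(y+[w],j')$ if $j'\ge1$, and $o$ otherwise.

To *descend* means to take any move with $j'=j-1$, or to stay if already at $o$. The model cost $c(\sigma,\xi)$ equals $\ell(s,a)$ at level $D$, and $1$ at all other levels. The model violation $\nu(\sigma)$ equals $1$ if $\sigma=(s,j)$ with $\operatorname{dist}(s,\mathcal X)>1/N$, and $0$ otherwise. For a function $h$ of the model state, write
$$Ph(\sigma,\xi)=\int h(f(\sigma,\xi,w))\,P(dw).$$

Let $n_Q=O(DN^{n_x+n_u})$ be the number of state–action pairs, and define
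$$L=\ln\big(2N(N+1)(2N+1)n_Q\big),\quad \Gamma=\sqrt{\alpha N},\quad \kappa=\frac{\sqrt L}{\Gamma},\quad \bar h=3D\Lambda,\quad \delta=\frac{4\bar h}{N}.$$
The epoch is *active* if $D\ge1$ and $2\kappa D\le1$. In an active epoch, $1\le L=O(\log N)$ and $N\ge\Gamma\ge2D$.

**Input law.** The safe state and the model state are driven by the measured disturbance:
$$z_{t+1}=Az_t+B\mu(z_t)+w_t,\qquad \sigma_{t+1}=f(\sigma_t,\xi_t,w_t). \tag{7}$$
Let $\theta=\theta_j$ for the level $j$ of $\sigma_t$, and let $s_t$ and $a_t$ be the model's grid point and input. The applied input is
$$u_t=(1-\theta)a_t+\theta\mu(z_t)+Ke_t,\qquad e_t=x_t-(1-\theta)s_t-\theta z_t. \tag{8}$$
At $o$ we have $\theta=1$, so $s_t$ and $a_t$ are not needed.

**Learned policies.** Algorithm 1 computes a terminal cost and a policy for each violation price $\lambda$ on a grid.

> **Algorithm 1: Learning the terminal costs**
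>
> **Input:** the last $M=N/2$ disturbances before time $t_0$, denoted $\tilde w_0,\dots,\tilde w_{M-1}$ in chronological order.
>
> 1. For every $\lambda\in\frac\Lambda N\mathbb N_0^N$ and $g\in\frac1N\mathbb N_0^{2N}$, start from $h_0=0$ and $Q_0=0$. With
> $$\tau_i(\sigma)=\min_\xi\{c(\sigma,\xi)+\lambda\nu(\sigma)+Q_i(\sigma,\xi)\}-g,$$
> compute, for $i\in\mathbb N_0^{M-1}$,
> $$h_{i+1}(\sigma)=\operatorname{clip}_{[h_i(\sigma),\,h_i(\sigma)+\delta]}\tau_i(\sigma),$$
> $$Q_{i+1}(\sigma,\xi)=Q_i(\sigma,\xi)+(1-\kappa)\,(h_{i+1}-h_i)\big(f(\sigma,\xi,\tilde w_i)\big).$$
> 2. A run *passes* if $h_M(o)\le D$ and $\max h_M\le\bar h$. For each $\lambda$, let $\hat g_\lambda$ be the smallest passing $g$, or $2$ if none passes. Using that run, choose
> $$\pi_\lambda(\sigma)\in\arg\min_\xi\{c(\sigma,\xi)+Q_M(\sigma,\xi)\}.$$
> 3. Let $\hat G=\max_\lambda(\hat g_\lambda-\lambda\alpha)\ge0$, and let $\hat\lambda$ be a maximizer.

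**Violation feedback.** The budget $b_t$ and its index $r_t$ start from zero in each active epoch. With $\bar b=(2m+5)\Gamma$, they evolve as
$$b_{t+1}=\min\{b_t+\alpha-\nu(\sigma_t),\,\bar b\},\qquad r_{t+1}=\begin{cases}r_t+1,& b_{t+1}\ge(r_t+1)\Gamma,\\ r_t-1,& b_{t+1}\le(r_t-1)\Gamma,\\ r_t,&\text{otherwise.}\end{cases} \tag{9}$$
Put $r^\circ=m+3$. The prices $p_r$, $r\in\mathbb Z$, spread geometrically around $\hat\lambda$:
$$p_r=\operatorname{clip}_{[0,\Lambda]}\Big(\hat\lambda+\operatorname{sign}(r^\circ-r)\,2^{|r-r^\circ|-1}\frac\Lambda N\Big),\qquad\operatorname{sign}0=0. \tag{10}$$
They lie on the price grid of Algorithm 1. Moreover, $p_r=\Lambda$ for $r\le2$ and $p_r=0$ for $r\ge2m+4$.

> **Algorithm 2: PA-MPC**
>
> **Input:** the target $\alpha$, an initial state $x_0\in\mathcal S_k$, and a maximal epoch length $\bar N$, which is a power of two or $\infty$.
>
> 1. Steer through $\mathcal S_{k-1},\dots,\mathcal S_1$ with the feasible inputs of least Euclidean norm. Apply $\mu(x_{k-1})$, and set $z_k=x_k$ and $\sigma_k=o$.
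> 2. From time $k$ on, use (7) and (8) in epochs of lengths $1,2,4,\dots$, capped at $\bar N$.
> 3. In an inactive epoch, stay at $o$.
> 4. In an active epoch, first run Algorithm 1. At each time $t$, descend if $r_t\le1$ or $t\ge t_0+N-D$. Otherwise use
> $$\xi_t=\pi_{\lambda_t}(\sigma_t),\qquad\lambda_t=p_{r_t+\operatorname{sign}(r^\circ-r_t)}.$$
> In both cases, update (9).

The controller uses neither $P$ nor $T$. In fixed dimensions, its tables are computed with a number of operations polynomial in $N$.

### 3.2 Violation bound and regret guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$ and $x_0\in\mathcal S_k$, and apply Algorithm 2 with $\bar N=\infty$.*

**I.** *For every disturbance sequence in $\mathbb W$, the controller is defined at all times, with $u_t\in\mathcal U$ and $x_t\in\mathcal H$.*

**II.** *For every such sequence and all $t\ge1$,*
$$\sum_{i=1}^tv_i\le\alpha t+(1-\alpha)(k-1).$$
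*Hence (2) holds, and (3) holds if $k=1$. Moreover, for $k\le t_1\le t_2$,*
$$\sum_{i=t_1}^{t_2}(v_i-\alpha)\le(2\log_2t_1+5)\sqrt{\alpha t_1}. \tag{11}$$

**III.** *For every law $P$ on $\mathbb W$, every disturbance process in $\mathbb W$ and every $T\ge2$,*
$$\mathbb EJ_T\le J_T^*(P)+k+O\Big(\sqrt{T/\alpha}\,\log^{3/2}T+\frac{\Delta_T}{\alpha}\log T\Big). \tag{12}$$

Part I and the bounds (2) and (3) correspond to Theorem 1 of Shi and Jones (2025). The bounds (11) and (12) are the new conclusions. Condition (3) alone would allow an excess of order $\alpha t_1$ in (11).

The proof uses five lemmas. The first two are deterministic. Lemma 2 shows that the model gives upper bounds on the real violations and, up to a small error, on the real cost.

**Lemma 2.** *If every epoch starts and ends at $o$, then for any actions and all $t\ge k$,*
$$u_t\in\mathcal U,\qquad x_t\in\mathcal H,\qquad v_t\le\nu(\sigma_t),\qquad\ell(x_t,u_t)\le c(\sigma_t,\xi_t)+O(1/N).$$

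**Proof.** Let $\theta$ and $\theta'$ be the weights at times $t$ and $t+1$. We prove $|e_t|_K\le\theta$ by induction, starting from $e_k=0$. If the model stays at $o$, then $e_{t+1}=(A+BK)e_t$ and the claim is preserved. Otherwise, (1), (7) and (8) give
$$e_{t+1}=(A+BK)e_t-(1-\theta)(s_{t+1}-As_t-Ba_t-w_t)+(\theta'-\theta)(s_{t+1}-z_{t+1}).$$
The middle term is absent when the model leaves $o$. When the model enters $o$, we read $s_{t+1}=y+[w_t]$.

We have $\theta\ge c_1/N$, $|\theta'-\theta|\le\gamma\theta$ and $\|s_{t+1}-z_{t+1}\|\le R$. Hence (6) yields
$$|e_{t+1}|_K\le q\theta+\frac{c_K(c_0+1)}N+c_KR\gamma\theta\le\Big(q+\frac{1-q}2+c_KR\gamma\Big)\theta=(1-\gamma)\theta\le\theta'.$$

By (5) and Assumption 2, $\mu(z_t)+Ke_t/\theta\in\mathcal U$. Thus $u_t\in\mathcal U$ by convexity.

Next, suppose that $\|s_t-\bar s\|\le1/N$ for some $\bar s\in\mathcal X$, and write
$$x_t=(1-\theta)\bar s+\theta\Big(z_t+\frac{(1-\theta)(s_t-\bar s)+e_t}{\theta}\Big).$$
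The fraction has norm at most $1/c_1+\rho/2\le\rho$. Since $z_t+\rho\mathbb B\subseteq\mathcal X$, convexity gives $x_t\in\mathcal X$. The same argument with $\mathcal H$ always applies. At $o$, we have $x_t=z_t+e_t\in\mathcal X\cap\mathcal H$ directly.

Finally, $c=1\ge\ell$ below level $D$. At level $D$, both $\|x_t-s_t\|$ and $\|u_t-a_t\|$ are $O(\theta_D)=O(1/N)$. ∎

**Lemma 3.** *An active epoch that starts at $o$ ends with $\sigma_{t_0+N}=o$. For $t_0\le t\le t_0+N$, we have $0\le b_t\le\bar b$ and $|b_t-r_t\Gamma|<\Gamma$. Over the epoch,*
$$\sum_t\nu(\sigma_t)\le\alpha N,\qquad\sum_t|b_{t+1}-b_t|\le2\Gamma^2,$$
*and the index changes at most $4\Gamma$ times.*

**Proof.** The last $D$ actions descend, so the epoch ends at $o$.

Fix $t$. If $r_i\le1$ for all $i\in\mathbb N_{t_0}^{t-1}$, the model has stayed at $o$ and $b_t\ge0$. Otherwise, let $i<t$ be the last time with $r_i\ge2$. Budget increments have size at most $1<\Gamma$, so (9) maintains $|b-r\Gamma|<\Gamma$, and therefore $b_i>\Gamma$. All actions at times $i+1,\dots,t-1$ descend. Model violations between $i$ and $t-1$ can thus occur only at times $i,\dots,i+D$, which gives $b_t>\Gamma-D-1\ge0$.

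The first sum is bounded by (9) and $b_{t_0+N}\ge0$. The second is bounded by $|b_{t+1}-b_t|\le\alpha+\nu(\sigma_t)$.

Initially and after each index change, $|b_t-r_t\Gamma|\le1$. The next change therefore needs a budget variation of at least $\Gamma-1\ge\Gamma/2$. ∎

Next, we show that the model gives a lower bound on the benchmark.

**Lemma 4.** *In an active epoch, for every $P$ and $\lambda\in[0,\Lambda]$, there are $g_\lambda\in[0,1]$ and a function $h^*_\lambda$ with $0\le h_\lambda^*\le\bar h$ and $h^*_\lambda(o)=D$ such that*
$$g_\lambda+h^*_\lambda(\sigma)=\min_\xi\{c(\sigma,\xi)+\lambda\nu(\sigma)+Ph^*_\lambda(\sigma,\xi)\}. \tag{13}$$
*Moreover, for all $T\ge N$,*
$$g_\lambda-\lambda\alpha\le J^*_T(P)/T+O(\bar h/N). \tag{14}$$

**Proof.** *Simulating a controller.* Take an admissible controller, and let $\mathcal C\subseteq\mathcal H$ be the set of states that it can reach. Suppose that it applies $u$ at $x\in\mathcal C$, and that $s$ is a grid point with $\|s-x\|\le1/N$. Choose $a\in\mathcal U_N$ nearest to $u$, and let $y=[Ax+Bu]$. Then $\|y-As-Ba\|\le c_0/N$, and $y+[w]$ is within $1/N$ of $Ax+Bu+w\in\mathcal C$ for every $w\in\mathbb W$.

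By maximality, $\mathcal G$ contains all grid points within $1/N$ of $\mathcal C$, and $(a,y)$ is a move. Applied to $\mu$ on $\mathcal S_1$, this shows that $\mathcal G\ne\emptyset$. It also shows that the model can follow any admissible controller at level $D$, with $\|s_t-x_t\|\le1/N$ and $\|a_t-u_t\|\le1/N$.

*Proof of (13).* Let $V\ge0$ be the optimal value function of the model for the cost $c+\lambda\nu$ and discount factor $1-\epsilon$. Staying at $o$ gives $\epsilon V(o)\le1$. Descending gives $V(\sigma)\le D(1+\Lambda)+V(o)$.

Consider an optimal trajectory from $(s,j)$, with levels $j_t$. From $(s,1)$, use the same moves and jumps with levels $\min\{j_t,t+1\}$. This is feasible, has the same model violations, and coincides with the original trajectory for $t\ge D-1$. Hence
$$V(o)\le1+V(s,1)\le D+V(s,j).$$
Thus $V-V(o)+D$ takes values in $[0,\bar h]$. Let $\epsilon\to0$ along a subsequence on which this function and $\epsilon V(o)$ converge. The discounted Bellman equation then becomes (13).

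*Proof of (14).* Let the model follow an admissible controller that satisfies (4) under $P$. Then $\nu(\sigma_t)\le v_t$ and $c(\sigma_t,\xi_t)\le\ell(x_t,u_t)+O(1/N)$. Summing the inequality implied by (13) over $t\in\mathbb N_0^{T-1}$ gives
$$Tg_\lambda\le\mathbb EJ_T+O(T/N)+\lambda(\alpha T+1)+\bar h.$$
Since $\lambda\le\bar h$ and $T\ge N$, taking the infimum proves (14). ∎

We now analyze Algorithm 1. Let $\Delta'$ be the sum of $d_t$ over its $M$ sample times, and put
$$\beta=\delta\,(\Delta'+L/\kappa).$$

**Lemma 5.** *In an active epoch, there is an event $\mathcal E$ of probability at least $1-1/N$, determined by the disturbances before $t_0$, with the following property. On $\mathcal E\cap\{\beta\le1\}$, every price $\lambda$ on the grid satisfies*
$$\hat g_\lambda\le g_\lambda+\beta+1/N, \tag{15}$$
*and there is a function $F_\lambda$ with $|F_\lambda|\le\bar h$ such that, for all $\sigma$ and $\xi=\pi_\lambda(\sigma)$,*
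$$c(\sigma,\xi)+\lambda\nu(\sigma)-\hat g_\lambda\le F_\lambda(\sigma)-PF_\lambda(\sigma,\xi)+\varepsilon(\sigma), \tag{16}$$
*where $\varepsilon(\sigma)=\beta+\delta+6\kappa D+2\kappa D\Lambda\nu(\sigma)$.*

**Proof.** *Step 1: concentration.* Fix a run and a pair $(\sigma,\xi)$. Let
$$Y_i=\delta^{-1}(h_{i+1}-h_i)\big(f(\sigma,\xi,\tilde w_i)\big)\in[0,1],$$
and let $\bar Y_i$ be its conditional mean given all earlier disturbances. The function $h_{i+1}-h_i$ is determined before $\tilde w_i$ is drawn. Therefore $\delta\sum_{l<i}\bar Y_l$ differs from $Ph_i(\sigma,\xi)$ by at most $\delta\Delta'$.

Since $\kappa\le1/2$, convexity bounds the conditional mean of $e^{\pm\kappa Y_i}$ by
$$1+(e^{\pm\kappa}-1)\bar Y_i\le e^{(\pm\kappa+\kappa^2)\bar Y_i}.$$
So $\exp\sum_{l<i}\big(\pm\kappa(Y_l-\bar Y_l)-\kappa^2\bar Y_l\big)$ are nonnegative supermartingales that start at one. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$. Outside these two events,
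$$\Big|\sum_{l<i}(Y_l-\bar Y_l)\Big|\le\kappa\sum_{l<i}\bar Y_l+\frac L\kappa\qquad\text{for all }i\le M.$$
Let $\mathcal E$ be the event that this holds for all runs and pairs. A union bound gives $\Pr(\mathcal E)\ge1-1/N$. As $Q_i=(1-\kappa)\delta\sum_{l<i}Y_l$, on $\mathcal E$ we have
$$(1-2\kappa)Ph_i-\beta\le Q_i\le Ph_i+\beta. \tag{17}$$

*Step 2: proof of (15).* Suppose that $g\ge g_\lambda+\beta$. If $h_i\le h^*_\lambda$, then (13) and (17) give $\tau_i\le h^*_\lambda$. Hence $h_{i+1}\le\max\{h_i,\tau_i\}\le h^*_\lambda$, and by induction the run passes. Since $g_\lambda+\beta\le2$, the grid contains such a $g$ within $1/N$ of $g_\lambda+\beta$.

From now on, consider the passing run with $g=\hat g_\lambda$, and write $h=h_M$.

*Step 3: every state catches up with its target.* The updates imply $0\le\tau_{i+1}-\tau_i\le\delta$. Fix $\sigma$. Since $h(\sigma)\le\bar h<M\delta$, some increment $h_{i+1}(\sigma)-h_i(\sigma)$ is smaller than $\delta$. At that iteration, $h_{i+1}(\sigma)\ge\tau_i(\sigma)$.

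This inequality persists, because it implies $\tau_{i+1}(\sigma)\le h_{i+1}(\sigma)+\delta$. Thus $\tau_M\le h+\delta$. For $\xi=\pi_\lambda(\sigma)$, (17) now gives
$$c+\lambda\nu-\hat g_\lambda\le(1-2\kappa)(h-Ph)+2\kappa h+\beta+\delta. \tag{18}$$

*Step 4: charging $2\kappa h$ to violations.* The bound $h\le\bar h$ would lose a factor $1/\alpha$, so we need a finer one. Monotonicity of $\tau_i$ gives $h\le\max\{0,\tau_M\}$. Together with (17), $g\ge0$ and $\beta\le1$, this yields
$$h(\sigma)\le2+\Lambda\nu(\sigma)+Ph(\sigma,\xi)\qquad\text{for every action }\xi. \tag{19}$$
Define functions on $\mathcal G$ by $\varphi_0=0$ and
$$\varphi_{i+1}(s)=\nu(s,1)+\min_{\text{moves }(a,y)}\int\varphi_i(y+[w])\,P(dw).$$
They are nondecreasing in $i$, and $0\le\varphi_i\le i$. Put $\psi_i(s,j)=\varphi_{\min\{i,j\}}(s)$ and $\psi_i(o)=0$.

Apply (19) to descending actions. Induction on $j$, starting from $h(o)\le D$, gives $h(s,j)\le D+2j+\Lambda\varphi_j(s)$. Hence $h\le3D+\Lambda\psi_D$.

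No action lowers the level by more than one, so $\psi_{i+1}(\sigma)\le\nu(\sigma)+P\psi_i(\sigma,\xi)$ for every $\xi$. Sum over $i\in\mathbb N_0^{D-1}$, and let $\Psi=\sum_{i=0}^{D-1}\psi_i$, which takes values in $[0,D^2]$. We obtain $\psi_D\le D\nu+P\Psi-\Psi$, and therefore
$$h\le3D+\Lambda(D\nu+P\Psi-\Psi).$$
Substituting this into the term $2\kappa h$ of (18) proves (16) with
$$F_\lambda=(1-2\kappa)h-2\kappa\Lambda\Psi.$$
Finally, $2\kappa D\le1$ gives $-D\Lambda\le F_\lambda\le\bar h$. ∎

The last lemma shows that the violation feedback turns these inequalities into a bound on the actual cost. Let $\Delta''$ be the sum of $d_t$ over the first $n$ times of the epoch. For an inactive epoch, set $\Delta'=0$.

**Lemma 6.** *For every epoch and all $n\le N\le T$,*
$$\mathbb E\sum_{t=t_0}^{t_0+n-1}\ell(x_t,u_t)\le\frac nTJ^*_T(P)+O\Big(\sqrt{N/\alpha}\,\log^{3/2}(2N)+\Lambda\log(2N)\,\mathbb E[\Delta'+\Delta'']\Big).$$

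**Proof.** We use the identities
$$\Lambda\Gamma=\sqrt{N/\alpha},\qquad\kappa DN=D\sqrt L\,\Lambda\Gamma,\qquad N\beta=4\bar h\,(\Delta'+\Gamma\sqrt L). \tag{20}$$
An inactive epoch costs at most $N$, and it has either $N=O(1)$ or $N<2\kappa DN$. The claim follows in both cases.

In an active epoch, the complement of $\mathcal E$ contributes at most $1$ in expectation. If $\beta>1$, the cost is at most $N\beta$, which (20) covers. We may therefore work on $\mathcal E\cap\{\beta\le1\}$, which is determined before the epoch.

The last $D$ steps of the epoch cost at most $D$. All sums below run over its first $\min\{n,N-D\}$ steps. Write $c^t=c(\sigma_t,\xi_t)$ and $\nu_t=\nu(\sigma_t)$.

*Step 1: two inequalities.* If $r_t\ge2$, let $F^t=F_{\lambda_t}$. If $r_t\le1$, let $\lambda_t=\Lambda$, and let $F^t(\sigma)$ be $\Lambda$ times the level of $\sigma$. In both cases, $|F^t|\le\bar h$ and
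$$c^t+\lambda_t(\nu_t-\alpha)-\hat G\le F^t(\sigma_t)-PF^t(\sigma_t,\xi_t)+\varepsilon(\sigma_t). \tag{21}$$
In the first case, this follows from (16) and the definition of $\hat G$. In the second case, the left side is at most $\Lambda\nu_t$, because $\Lambda\alpha=1$ and $\hat G\ge0$. Descending lowers $F^t$ by at least this amount.

Write $h^*=h^*_{\hat\lambda}$. For any action, (13) and (15) give
$$c^t+\hat\lambda(\nu_t-\alpha)-\hat G\ge h^*(\sigma_t)-Ph^*(\sigma_t,\xi_t)-\beta-1/N. \tag{22}$$

*Step 2: passing to a continuous price.* Let $p(b)$ interpolate linearly between the points $(r\Gamma,p_r)$. We claim that there is $\chi_t\in[1,4]$ with
$$\big|\hat\lambda+\chi_t(\lambda_t-\hat\lambda)-p(b_t)\big|\le2\Lambda/N.$$
Recall that $|b_t-r_t\Gamma|<\Gamma$. There are three cases.

- If $r_t\le1$, then $p(b_t)=\Lambda=\lambda_t$. Take $\chi_t=1$.
- If $|r_t-r^\circ|\le1$, then $\lambda_t=\hat\lambda$ and $|p(b_t)-\hat\lambda|\le2\Lambda/N$. Take $\chi_t=1$.
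- Otherwise, (10) places $p(b_t)-\hat\lambda$ between $\lambda_t-\hat\lambda$ and $4(\lambda_t-\hat\lambda)$. Take $\chi_t=(p(b_t)-\hat\lambda)/(\lambda_t-\hat\lambda)$, with $0/0=1$.

While the index is constant, $F^t$ is fixed and $\chi_t$ is a $3/\Gamma$-Lipschitz function of $b_t$.

Let $\Phi_t=\chi_tF^t-(\chi_t-1)h^*$, so that $|\Phi_t|\le7\bar h$. Multiply (21) by $\chi_t$ and subtract $\chi_t-1$ times (22). This gives
$$c^t-\hat G\le p(b_t)(\alpha-\nu_t)+\Phi_t(\sigma_t)-P\Phi_t(\sigma_t,\xi_t)+4\varepsilon(\sigma_t)+3\beta+\frac{5\Lambda}N. \tag{23}$$

*Step 3: summing the price terms.* Whenever the cap in (9) acts, $b_t>(2m+4)\Gamma$ and $p(b_t)=0$. Hence $p(b_t)(\alpha-\nu_t)=p(b_t)(b_{t+1}-b_t)$ at all times. The function $p$ takes values in $[0,\Lambda]$ and is $\Lambda/\Gamma$-Lipschitz. By Lemma 3,
$$\sum_tp(b_t)(\alpha-\nu_t)\le\int_0^{\bar b}p(b)\,db+\frac\Lambda{2\Gamma}\sum_t(b_{t+1}-b_t)^2\le(2m+6)\Lambda\Gamma.$$

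*Step 4: summing the other terms.* The function $\Phi_t$ is determined before $w_t$. So $P\Phi_t(\sigma_t,\xi_t)$ differs from the conditional mean of $\Phi_t(\sigma_{t+1})$ by at most $14\bar hd_t$.

At an index change, $\max|\Phi_{t+1}-\Phi_t|\le14\bar h$. At other times, this maximum is at most $6\bar h|b_{t+1}-b_t|/\Gamma$. Lemma 3 and telescoping give
$$\sum_t\big(\Phi_t(\sigma_t)-\Phi_t(\sigma_{t+1})\big)\le14\bar h+56\bar h\Gamma+12\bar h\Gamma.$$
Since $\Lambda\sum_t\nu_t\le N$, the last three terms of (23) sum to $O(N\beta+\bar h+\kappa DN)$.

Finally, (14) and (15) give $\hat G\le J^*_T(P)/T+\beta+O(\bar h/N)$. Lemma 2 converts the model cost into the real cost with total error $O(1)$. By (20), the expected excess is therefore
$$O\Big((m+D\sqrt L)\sqrt{N/\alpha}+D\Lambda\,\mathbb E[\Delta'+\Delta'']\Big).$$
The claim follows because $m$, $D$ and $L$ are $O(\log N)$. ∎

**Proof of Theorem 1.**

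I. The first $k$ inputs exist, and keep the state in $\mathcal H$, by the definition of $\mathcal S_k$ and Assumption 2. Every model state has a descending action, and Algorithm 1 always returns policies. By Lemma 3, all epochs start and end at $o$. Lemma 2 then gives the hard constraints.

II. By Lemmas 2 and 3 and (9), the sum of $v_i-\alpha$ over any initial part of an epoch is nonpositive. This also holds for inactive epochs, which have no violations. The times $1,\dots,k-1$ contribute at most $1-\alpha$ each, which proves the first bound.

For (11), only the epoch containing $t_1$ can contribute a positive amount. Its contribution is at most the decrease of its budget, and hence at most $\bar b$. Its length satisfies $N\le t_1$, which gives (11).

III. The first $k$ steps cost at most $k$. Every epoch that starts before $T$ has $N\le T$. Apply Lemma 6 to each of them, truncating the last one at time $T-1$. Since the lengths double, their square roots sum to $O(\sqrt T)$. Each $d_t$ appears in at most one $\Delta'$ and one $\Delta''$. This proves (12). ∎

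Parts I and II use no property of the policies $\pi_\lambda$, so errors in the learned tables affect only the cost. A finite $\bar N$ gives a window bound that does not grow with time.

**Corollary 7.** *Let Assumptions 1 and 2 hold, let $x_0\in\mathcal S_1$, and let $\omega\ge1$. There is an admissible controller that satisfies (3) and*
$$\sum_{i=t_1}^{t_2}(v_i-\alpha)\le\omega\qquad\text{for all }1\le t_1\le t_2 \tag{24}$$
*for every disturbance sequence. Under i.i.d. disturbances with any law $P$ on $\mathbb W$, it achieves*
$$\limsup_{T\to\infty}\frac{\mathbb EJ_T-J^*_T(P)}T\le O\Big(\frac{\log^{5/2}(2\omega/\alpha)}\omega\Big).$$

**Proof.** For $\omega<5$, use $\mu$. Otherwise, take $\bar N=2^m$ with the largest $m$ such that $(2m+5)\sqrt{\alpha2^m}\le\omega$. This quantity grows by a factor less than $2$ when $m$ increases by one, so it is at least $\omega/2$. Also, $m+1=O(\log(2\omega/\alpha))$.

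The proofs of Parts I and II give admissibility, (3) and (24). By Lemma 6, the excess cost per step in epochs of length $\bar N$ is $O((m+1)^{3/2}/\sqrt{\alpha\bar N})=O((m+1)^{5/2}/\omega)$. ∎

## 4. Tightness of the Guarantees

### 4.1 Lower bounds on the regret

Consider the scalar system $x_{t+1}=u_t+w_t$ with $x_0=0$ and
$$\mathbb W=[-1,1],\quad\mathcal X=\mathcal U=[-2,2],\quad\mathcal H=[-3,3],\quad\ell(x,u)=\min\{1,\,2-|u|\}.$$
Assumption 2 holds with $\mathcal S_1=[-1,1]$, $\mu=0$ and $\rho=1$. Let $P_{a,a'}$ put mass $a$ at $1$, mass $a'$ at $-1$, and the remaining mass at $0$. We use standard fluctuation and two-point arguments for budgeted problems; compare Badanidiyuru et al. (2018).

**Theorem 8.** *For this system, let $\alpha\le1/6$, $T\ge1/\alpha$ and $P=P_{\alpha,\alpha}$.*

**I.** *Under $P$, every controller satisfying (3) has $\mathbb EJ_T-J^*_T(P)\ge\frac15\sqrt{T/\alpha}$, even if it knows $P$.*

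**II.** *There are two laws such that every controller satisfying (4) under both has regret at least $\frac1{64}\sqrt{T/\alpha}$ under one of them.*

**III.** *For each $\Delta\in[0,2\alpha T]$, there is a disturbance process with $\Delta_T=\Delta$ under which (4) implies $\mathbb EJ_T-J^*_T(P)\ge\Delta/(4\alpha)$.*

**IV.** *Under $P$, every controller satisfying (24) with $\omega\ge1$ has long-run expected excess cost at least $1/(101\omega)$ per step.*

**Proof.** Call step $t$ *risky* if $|u_t|>1$. Every other step costs $1$. Let $I_t$ indicate that $w_t=1$ if $u_t\ge0$, or that $w_t=-1$ if $u_t<0$. Then $v_{t+1}\ge I_t$ on risky steps. Under $P$, the $I_t$ are i.i.d. Bernoulli variables with mean $\alpha$. The input $u\equiv2$ shows that $J_T^*(P)=0$.

I and IV. Consider $n\ge1/\alpha$ consecutive steps that surely cause at most $\alpha n+\omega$ violations, where $\omega\ge0$. Let $Y=\sum_tI_t-\alpha n$. Its variance is $s^2=n\alpha(1-\alpha)\ge5/6$, and $\mathbb EY^4\le3s^4+s^2\le5s^4$. Hölder's inequality gives
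$$\mathbb E\max\{Y,0\}=\tfrac12\mathbb E|Y|\ge\frac{s^3}{2\sqrt{\mathbb EY^4}}\ge\frac{\sqrt{\alpha n}}5.$$
The violation limit implies that $\max\{Y,0\}-\omega$ is at most the sum of $I_t$ over the steps that are not risky. The expectation of that sum is at most $\alpha$ times the expected cost. So these $n$ steps have expected cost at least $(\sqrt{\alpha n}/5-\omega)/\alpha$.

Part I follows with $n=T$ and $\omega=0$. For Part IV, use consecutive blocks of length $n=\lceil100\omega^2/\alpha\rceil\le101\omega^2/\alpha$. Each has expected cost at least $\omega/\alpha$.

II. Put $\epsilon=1/(8\sqrt{\alpha T})$, $P^1=P_{2\alpha,\,2\alpha(1+\epsilon)}$ and $P^2=P_{2\alpha(1+\epsilon),\,2\alpha}$. Both benchmarks are at most $T/2$: randomize equally between $u=0$ and the less dangerous of $u=\pm2$.

Let $n^i_\pm$ be the expected number of steps with $\pm u_t>1$ under $P^i$. The regret under $P^i$ is at least $R_i=T/2-n^i_+-n^i_-$. Condition (4) gives $R_1\ge\epsilon n^1_-$ and $R_2\ge\epsilon n^2_+$.

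The relative entropy between the two laws is $2\alpha\epsilon\ln(1+\epsilon)\le2\alpha\epsilon^2$. By Pinsker's inequality, their $T$-fold products are within $1/8$ in total variation. Hence $n^2_+\ge n^1_+-T/8$, and
$$R_1+R_2\ge\epsilon\,(3T/8-R_1).$$
It follows that $\max\{R_1,R_2\}\ge\epsilon T/8=\frac1{64}\sqrt{T/\alpha}$.

III. Let $\epsilon=\Delta/(2\alpha T)$, and draw i.i.d. disturbances from $P_{\alpha(1+\epsilon),\,\alpha(1+\epsilon)}$. Then $\Delta_T=\Delta$. By (4), the expected number of risky steps is at most $T/(1+\epsilon)$. Therefore $\mathbb EJ_T\ge\epsilon T/2=\Delta/(4\alpha)$. ∎

Thus, enforcing the robust bound can cost order $\sqrt{T/\alpha}$ by itself, and so can not knowing the distribution. Theorem 1 shows that the two together cost no more, up to the logarithmic factor.

### 4.2 The margin cannot be dropped

**Proposition 9.** *There is a system satisfying Assumption 1, and Assumption 2 with $\rho=0$, with the following property. For every $\alpha\in(0,1)$, each controller satisfying (3) has regret at least $(T-1)/2$ under one of two deterministic disturbance laws.*

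**Proof.** Take $x_0=0\in\mathbb R^3$ and the stabilizable dynamics
$$x^+(1)=x(1)+u(1),\qquad x^+(2)=x(2)+u(2),\qquad x^+(3)=w(3).$$
Let $\mathcal U=[0,1]^2$, $\mathbb W=\{0\}^2\times[0,1]$, $\mathcal H=[-1,2]^3$ and
$$\mathcal X=\{x\in[0,1]^3\mid x(1)+x(2)=1\},\qquad\ell=\min\{1,\,|x(1)-x(3)|\}.$$
The invariance condition holds with $\rho=0$ for $\mathcal S_1=\{x\in[0,1]^3\mid x(1)+x(2)\le1\}$ and $\mu(x)=(1-x(1)-x(2),\,0)$.

Condition (3) forces $x_1\in\mathcal X$. Any later nonzero input would cause violations forever, so $x_t(1)=u_0(1)$ for all $t\ge1$. The input $u_0$ is chosen before any disturbance is observed. Hence the expected costs under $w(3)\equiv0$ and $w(3)\equiv1$ add up to $T-1$. A controller that knows the law has zero cost and no violations. ∎

## 5. Conclusion

For a known linear system with a positive invariance margin, the violation guarantees of DAD-MPC can be met together with a cost guarantee. Under i.i.d. disturbances, PA-MPC has regret $\tilde O(\sqrt{T/\alpha})$ against the best informed controller that robustly stays in the operating region and meets the violation limit in expectation. This rate is optimal up to a logarithmic factor, and sublinear regret can be impossible without the margin. It remains open whether a controller based on small convex programs can attain the same rate, and whether the result extends to unknown dynamics.
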